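# Greedy vs. threshold switching in the hybrid SIS/FA particle filter: sharp tracking rates for a Gaussian random walk

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid particle filter of Petetin and Desbouvries chooses at each time between a Sequential Importance Sampling (SIS) step and a fully adapted (FA) step, with the aim of minimizing the one-step conditional variance. We ask what this local choice achieves in the long run with a fixed number $N\ge2$ of particles. We consider a scalar Gaussian random walk with known starting point and step variance $Q$, observed in Gaussian noise of variance $R$, with $Q/R$ small. Under exact variance minimization, the time-averaged mean square error is of order $\sqrt{QR\log(R/Q)}$. We prove matching upper and lower bounds, with constants depending on $N$. The error thus vanishes as $Q\to0$, although that of either loop used alone does not. The logarithm is due to the switching rule: any fixed threshold in $(1,N)$ on the effective number of particles attains the order $\sqrt{QR}$ of the Kalman filter.

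**Keywords** Sequential Monte Carlo, Auxiliary Particle Filtering, Adaptive Resampling, Fixed Number of Particles, Long-Run Error.

## 1 Introduction

Consider the hidden Markov chain

$$X_n=X_{n-1}+U_n,\qquad Y_n=X_n+V_n,\qquad X_0=0, \tag{1}$$

where the $U_n\sim\mathcal N(0,Q)$ and $V_n\sim\mathcal N(0,R)$ are independent. The mean square error (MSE) of the Kalman filter increases to $\frac12(\sqrt{Q^2+4QR}-Q)$, which is equivalent to $\sqrt{QR}$ as $Q/R\to0$. Given a particle estimator $\widehat\Theta_n$ of $\Theta_n=\mathrm E(X_n|\mathbf Y_{1:n})$, we study

$$\mathcal E_n=\frac1n\sum_{k=0}^{n-1}\mathrm E(X_k-\widehat\Theta_k)^2 .$$

The expectation is over the signal, the data and the simulation.

Petetin and Desbouvries [1] compare one step of three algorithms: SIS with the optimal importance distribution [2], its resampled version (SIR), and the FA filter [3]. Since neither SIS nor FA always has the smaller conditional variance, they propose to switch between the two. Their simulations support this idea, but their analysis covers a single step. Two questions follow. Can repeated variance minimization achieve something that neither loop achieves alone? Is it the best way to switch?

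Most available results concern many particles. Asymptotic variances under full adaptation are compared in [4] [5]. Adaptive resampling is analysed in [6], and [7] proves time-uniform convergence when the effective sample size is controlled. Recent long-horizon bounds [8] also take $N$ large.

Two works with fixed $N$ are closer to ours. Kelly and Stuart [9] prove ergodicity and accuracy of the optimal SIR and FA filters. Their accuracy bounds concern the limit in which both noises shrink at a fixed ratio, and they hold particle by particle. Chopin, Singh, Soto and Vihola [10] study which resampling schemes have a continuous-time limit under weakly informative observations; multinomial resampling at every step does not. We know of no earlier long-run analysis of the variance-minimizing rule.

We answer both questions for model (1), with $N\ge2$ fixed and $Q/R$ small. The long-run errors are as follows, where $\asymp$ hides constants depending on $N$ and $\tau$.

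| Algorithm | Long-run MSE as $Q/R\to0$ |
|---|---|
| SIS | $\to R$ |
| SIR | $\to R/(N-1+1/N)$ |
| FA | $\to R/N$ |
| Hybrid, exact variance minimization | $\asymp\sqrt{QR\log(R/Q)}$ |
| Hybrid, fixed threshold $\tau\in(1,N)$ | $\asymp\sqrt{QR}$ |

Our contribution is the last two rows (Theorem 1). The first three are baselines. Those for SIR and FA come from a weak-selection expansion of a kind familiar in population genetics [11] [12].

In §2 we define the algorithms. In §3 we prove Theorem 1. In §4 we derive the baselines and compare the algorithms, and §5 concludes.

## 2 The three loops and two switching rules

Dividing all variables by $\sqrt R$, we may take $R=1$, and we do so in all proofs. Put $S=1+Q$ and $K=Q/S$. Then $p(y_n|x_{n-1})=\mathcal N(x_{n-1},S)$ and $p(x_n|x_{n-1},y_n)=\mathcal N((1-K)x_{n-1}+Ky_n,K)$.

All particles start at $0$ with weight $1/N$. Let the $\xi_n^i$ be independent standard Gaussian variables. At time $n$ one computes normalized weights

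$$\tilde w_n^i\propto w_{n-1}^i\exp\big(-(Y_n-x_{n-1}^i)^2/2S\big),$$

and then runs one of the following loops.

- **SIS.** Set $a^i=i$, $w_n=\tilde w_n$ and $x_n^i=(1-K)x_{n-1}^{a^i}+KY_n+\sqrt K\xi_n^i$.
- **FA.** Draw the $a^i$ independently from $\tilde w_n$, set $w_n^i=1/N$, and define $x_n^i$ by the same formula.
- **SIR.** Proceed as in FA, with $\xi_n^{a^i}$ in place of $\xi_n^i$.

The estimator is $\widehat\Theta_n=\sum_iw_n^ix_n^i$. Let $\tilde s_n^2$ be the variance of the points $x_{n-1}^i$ under $\tilde w_n$. By [1, Theorem 1], the three estimators have the same conditional mean, and their conditional variances are

$$v^{\rm SIS}=K\sum_i(\tilde w_n^i)^2,\qquad v^{\rm FA}=\frac{K+(1-K)^2\tilde s_n^2}{N},\qquad v^{\rm SIR}=v^{\rm FA}+\Big(1-\frac1N\Big)v^{\rm SIS}. \tag{2}$$

A hybrid algorithm runs SIS unless its rule selects FA. We consider two rules.

- The **greedy rule** selects FA iff $v^{\rm FA}\le v^{\rm SIS}$, that is, iff
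$$(1-K)^2\tilde s_n^2\le K\Big(N\sum_i(\tilde w_n^i)^2-1\Big). \tag{3}$$
- The **threshold rule** selects FA iff $N_{eff}(n)=1/\sum_i(\tilde w_n^i)^2\le\tau$, for a fixed $\tau\in(1,N)$.

The greedy rule is the criterion that [1, §4.4] approximates by the midpoint of two bounds. For $N=2$ these bounds coincide in model (1), and the algorithm stated there is exactly the greedy one. The simulations of [1] use fixed thresholds.

## 3 A long-run analysis of the hybrid algorithms

**Theorem 1** *Consider model (1) and fix $N\ge2$. Let $\Lambda=\log(R/Q)$ for the greedy rule, and $\Lambda=1$ for the threshold rule with a fixed $\tau\in(1,N)$. There are $c,C,q_0>0$, depending only on $N$ and $\tau$, such that*

$$c\sqrt{QR\Lambda}\ \le\ \mathcal E_n\ \le\ C\sqrt{QR\Lambda}$$

*whenever $Q/R\le q_0$ and $n\ge C\sqrt{R\Lambda/Q}$.*

The proof uses a state-dependent drift argument, in the spirit of [13]. We cut time into cycles whose length depends on the current error, and show that a cycle reduces a large error. The main difficulty is that the greedy rule also resamples whenever the particles come close together, which may happen many times in a cycle. We control these steps through the entropy that they remove from the weights.

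Write $e_n^i=X_n-x_n^i$, and let $d_n=\sum_iw_n^ie_n^i$ and $u_n=\frac1N\sum_ie_n^i$ be the weighted and unweighted mean errors. Let $D_n$ be the diameter of the cloud, $s_n^2$ its unweighted variance, and $\mathcal F_n$ the whole history up to time $n$. For SIS and FA steps,

$$e_n^i=(1-K)e_{n-1}^{a^i}+G_n^i,\qquad G_n^i=(1-K)U_n-KV_n-\sqrt K\xi_n^i\sim\mathcal N(0,2K). \tag{4}$$

The errors and weights form a time-homogeneous Markov chain, symmetric under $e\mapsto-e$. Constants $c,C$ may depend on $N$, $\tau$ and the order $p$ of a moment. Throughout, $Q$ is small.

We use two standard tools. By Abel summation, if $0\le c_k\le\dots\le c_n\le1$, then

$$\Big|\sum_{l=k}^nc_lg_l\Big|\le2\max_{j\le n}\Big|\sum_{l\le j}g_l\Big|. \tag{5}$$

By the Carbery–Wright inequality [14], a nonzero polynomial $L$ of degree at most two in a Gaussian vector satisfies, with a universal constant,

$$\mathrm P(|L|\le\gamma\|L\|_2)\le C\sqrt\gamma\qquad(\gamma>0). \tag{6}$$

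### 3.1 One time step

Let $H(w)=-\frac1N\sum_i\log(Nw^i)\ge0$. Pinsker's inequality and the bound $w^j\le1$ give

$$\sum_i\Big|w^i-\frac1N\Big|\le\sqrt{2H},\qquad N\sum_i(w^i)^2-1\le2NH,\qquad -\log w^i\le NH+N\log N. \tag{7}$$

We also note that a cloud of diameter $D$ has weighted variance at least $\frac12D^2\min_iw^i$.

**Lemma 1** *Consider one step of any loop, and omit the index $n-1$.*

*(a) If all $e^i\ge0$, then $\mathrm E(d_n|\mathcal F)\le(1-K)d$.*

*(b) If all $e^i\in[a,3a]$ for some $a>0$, and $D(1+a)\le1$, then $\mathrm E(d_n|\mathcal F)\le d-c\,aD^2\min_iw^i$.*

*(c) In every state, $\mathrm E(H(\tilde w_n)-H(w)|\mathcal F)\le d(u-d)/S+(1+d^2)D^2$.*

*Proof* Let $m=\sum_iw^ix^i$. Let $\tilde m(y)$ and $\tilde s^2(y)$ be the mean and variance of the reweighted cloud when $Y_n=y$. Put $\varphi(x)=\mathrm E\,\tilde m(x+\sqrt S\xi)$, with $\xi$ standard Gaussian. All loops have the same conditional mean, so

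$$\mathrm E(d_n|\mathcal F)=(1-K)(X-\varphi(X)).$$

Differentiation gives $\varphi'(x)=\mathrm E\,\tilde s^2(x+\sqrt S\xi)/S\ge0$. The tower property, in the Bayesian model with prior $w$, gives $\sum_iw^i\varphi(x^i)=m$. Hence, if $X\ge x^+=\max_ix^i$,

$$\varphi(X)-m\ge\int_{x^+}^X\varphi'(x)\,\mathrm dx\ge0 .$$

This proves (a).

In case (b), the interval of integration has length at least $a$. For $x$ in it and $|\xi|\le1$, the log-likelihoods of two particles differ by at most $D(3a+2)\le3$. So $\varphi'(x)\ge cD^2\min_iw^i$, and (b) follows.

For (c), put $\beta_i=[(Y_n-m)(x^i-m)-\frac12(x^i-m)^2]/S$. Then

$$H(\tilde w_n)-H(w)=\log\sum_iw^ie^{\beta_i}-\frac1N\sum_i\beta_i .$$

Since $Y_n-m\sim\mathcal N(d,S)$ given $\mathcal F$, the conditional mean of $e^{\beta_i}$ is $e^{d(x^i-m)/S}$. By Jensen's inequality and Hoeffding's lemma, the first term has conditional mean at most $d^2D^2/8$. The second, with its sign, has conditional mean at most $d(u-d)/S+D^2/2$. □

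**Lemma 2** *For each rule there are constants $\kappa,A>0$ with the following properties.*

*(a) If FA is selected at time $n$ and $H(\tilde w_n)\le\kappa\Lambda$, then $D_{n-1}^2\le CQ^{0.98}H(\tilde w_n)$. Under the threshold rule this case never occurs.*

*(b) FA is selected whenever $|\log(\tilde w_n^i/\tilde w_n^j)|\ge A\Lambda+2Q|x_{n-1}^i-x_{n-1}^j|$ for all $i\ne j$.*

*Proof* For the greedy rule take $\kappa=1/(50N)$ and $A=4$. In (a), (7) gives $\min_i\tilde w_n^i\ge N^{-N}Q^{0.02}$, and the claim follows from (3) and (7).

In (b), a particle at distance $\Delta$ from the heaviest one, and distinct from it, has weight at most $Q^4e^{-2Q\Delta}$. So $\tilde s_n^2\le NQ^2$, while $N\sum_i(\tilde w_n^i)^2-1\ge\frac12$. Thus (3) holds.

For the threshold rule, (7) shows that an FA step requires $H(\tilde w_n)\ge(N/\tau-1)/2N$. Take $\kappa$ smaller than this. In (b), $N_{eff}\le(1-Ne^{-A})^{-2}\le\tau$ for large $A$. □

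### 3.2 Waiting time for an FA step

Put $\delta=(Q\Lambda)^{1/4}$, so that the error in Theorem 1 is of order $\delta^2$. For $z\in[\delta,Q^{-2/5}]$ define

$$\eta_z=(Q\Lambda/z)^{1/3},\qquad T_z=\eta_z^2/Q .$$

These will be the displacement and the duration of a cycle that starts with error $z$. They satisfy

$$z\eta_zT_z=\Lambda,\qquad \eta_z\le\eta_\delta=\delta,\qquad \eta_z/z=(\delta/z)^{4/3},\qquad T_\delta/T_z=(z/\delta)^{2/3}. \tag{8}$$

As $Q\to0$, uniformly in $z$, we have $T_z\to\infty$, $QT_z\to0$ and $z\eta_z\to0$. Put $b=Q^{0.48}$. Since $\eta_z\ge Q^{7/15}$, we also have $b=o(\eta_z)$.

Call a time *fresh* if it is $0$, or if it is an FA step after which $D\le b$. At an FA step all ancestors coincide with probability $\sum_i(\tilde w^i)^N\ge N^{1-N}$. Since $\sqrt K=o(b)$, each FA step is fresh with conditional probability at least $c$.

**Lemma 3** *There is a constant $\lambda$ with the following property. Let $z\in[\delta,Q^{-2/5}]$, and suppose that $z=\delta$ or that the current state has $\min_i|e^i|\ge z/2$. Then the next $\lceil\lambda T_z\rceil$ steps contain a fresh time with probability at least $c$.*

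*Proof* Call the current time $0$, and put $n=\lceil\lambda T_z\rceil$. For small $Q$ we have $Kn\le\frac12$. Run pure SIS with the same noises; it agrees with the hybrid algorithm until the first FA step. For $i\ne j$, its log-weight ratio at time $n$ is

$$L_{ij}=\text{const}-\frac1{2S}\sum_{k=0}^{n-1}\Big[(e_k^i+U_{k+1}+V_{k+1})^2-(e_k^j+U_{k+1}+V_{k+1})^2\Big]. \tag{9}$$

This is a quadratic polynomial in Gaussian variables.

Let $\Gamma=n^{-1/2}\sum_{l\le n}\xi_l^i$. By (4), $e_k^i=B_k-\gamma_k\Gamma$, where $B_k$ is independent of $\Gamma$ and has mean $(1-K)^ke_0^i$, and $\gamma_k\ge\frac k2\sqrt{K/n}$. The other variables in (9) are independent of $\Gamma$. Therefore

$$\mathrm E(L_{ij}\Gamma)=\frac{e_0^i}S\sum_k(1-K)^k\gamma_k,\qquad \mathrm E(L_{ij}(\Gamma^2-1))=-\frac1S\sum_k\gamma_k^2 .$$

The same argument applies to $j$. With $\ell_{ij}=|e_0^i|+|e_0^j|$ and $\lambda\ge1$, we obtain

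$$\|L_{ij}\|_2\ge c\big(\ell_{ij}\sqrt Q\,n^{3/2}+Qn^2\big)\ge c\lambda^{3/2}\Lambda(1+\ell_{ij}/z).$$

The last step uses $\sqrt QT_z^{3/2}=\Lambda/z$, together with $QT_\delta^2=\Lambda$ if $z=\delta$, and $\ell_{ij}\ge z$ otherwise.

With probability tending to one, $|x_{n-1}^i-x_{n-1}^j|\le\ell_{ij}+1$ for all pairs. Since $Qz\le1$, the level required in Lemma 2(b) is then at most $(A+2)\Lambda(1+\ell_{ij}/z)$. By (6), for large $\lambda$ all pairs exceed this level with probability at least $\frac12$. On that event the hybrid algorithm takes an FA step by time $n$. Its first FA step is fresh with conditional probability at least $c$. □

### 3.3 Cycles

Start at a fresh time, relabelled $0$, with $d_0=u_0=Z$. By symmetry assume $Z\ge0$. Set

$$z=\min(\max(Z,\delta),Q^{-2/5}),\qquad \eta=\eta_z .$$

Call the cycle *far* if $Z>Q^{-2/5}$, and *near* otherwise.

We introduce a small $\varepsilon\in(0,1)$ and, in §3.4, a large $C_0$. Until the end of §3.4, constants do not depend on these parameters unless indicated. We choose $\varepsilon$ first, then $C_0$, then $Q$. The notation $o(\cdot)$ refers to $Q\to0$, uniformly in $Z$.

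For a near cycle let $t=\lfloor\varepsilon T_z\rfloor$ and $h=\sqrt{Qt}$. Then $h\sim\sqrt\varepsilon\,\eta$ and $tzh\sim\varepsilon^{3/2}\Lambda$. For a far cycle let $t=0$. Define the accumulated entropy by $\bar H_0=0$ and

$$\bar H_n=H(\tilde w_n)+\sum_{1\le k<n,\ k\text{ an FA step}}H(\tilde w_k).$$

Thus $\bar H_n\ge H(w_n)$ and $\bar H_{k+1}-\bar H_k=H(\tilde w_{k+1})-H(w_k)$.

Let $\rho$ be the first $n$ with $\bar H_n>\kappa\Lambda$, and let $\sigma=\rho\wedge t$. The cycle ends at the first fresh time $\theta>\sigma$. Finally, put

$$D^*=\max_{n\le\sigma}D_n,\qquad r^*=\max_{n\le\sigma,\,i}|e_n^i-Z|,\qquad r=\max_{n\le\theta,\,i}|e_n^i-Z|,$$

$$\xi^*=\sqrt K\max_{n\le t,\,i}\Big|\sum_{k\le n}\xi_k^i\Big|,\qquad \bar G_k=\frac1N\sum_iG_k^i .$$

**Lemma 4** *In a near cycle:*

*(a) $D^*\le b+8\xi^*$, and $\|D^*\|_p+\|r^*\|_p\le Ch$.*

*(b) For $n\le t$ with $n<\rho$, we have $u_n=Z+\sum_{k\le n}\bar G_k+q_n$, where $\|\max_n|q_n|\|_p=o(h)$.*

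*(c) $\mathrm P(\rho\le t)\le C\varepsilon^{3/2}$.*

*Proof* The values $H(\tilde w_k)$ at the FA steps $k<\rho$ add up to at most $\kappa\Lambda$. Summing over these steps, Lemma 2(a) and (7) give

$$\sum_kD_{k-1}^2\le CQ^{0.98}\Lambda\le b^2,\qquad \sum_k\Big|\sum_i\tilde w_k^ie_{k-1}^i-u_{k-1}\Big|\le CQ^{0.49}\Lambda\le b. \tag{10}$$

In particular, each such step starts from a cloud of diameter at most $b$. Applying (5) from the last FA step, or from time $0$, gives $D_n\le b+4\xi^*$ for $n<\rho$, $n\le t$. One more step adds at most $4\xi^*$. This bounds $D^*$, and $\|\xi^*\|_p\le Ch$ by Doob's inequality.

Let $j_k=\frac1N\sum_ie_{k-1}^{a^i}-u_{k-1}$, which vanishes at SIS steps. Then

$$u_k-u_{k-1}=\bar G_k+j_k-K(u_{k-1}+j_k).$$

The event that $k<\rho$ is an FA step is known before its ancestors are drawn. So (10) shows that the partial sums of $j_k1_{k<\rho}$ consist of a compensator bounded by $b$ and a martingale with quadratic variation at most $b^2$. By Burkholder's inequality, their maximum has $L^p$ norm at most $Cb=o(h)$.

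If $\rho\le t$, then $|j_\rho|\le D^*$. The terms containing $K$ contribute at most $Kt(Z+r^*)$ up to time $\sigma$. Here $Kt=o(1)$ and $KtZ\le h^2Z=o(h)$. Since $|e_n^i-u_n|\le D^*$, we can absorb $Ktr^*$ and get $\|r^*\|_p\le Ch$. Statement (b) follows as well.

For $n\le t$, Lemma 1(c) gives

$$\mathrm E\bar H_{n\wedge\rho}\le\sum_{k<n}\mathrm E\Big[1_{k<\rho}\Big(\frac{d_k(u_k-d_k)}S+(1+d_k^2)D_k^2\Big)\Big]. \tag{11}$$

We have $|u_k-d_k|\le D_k$, $h\le z$ and $zh\le1$. By (a), the right side is at most $Ctzh\le C\varepsilon^{3/2}\Lambda$. Markov's inequality gives (c). □

**Lemma 5** *In every cycle, $\|\theta\|_p\le CT_z$. Moreover, $\|r\|_p\le C\eta$ in a near cycle, and $\|r\|_p\le Q^{0.8}Z$ in a far cycle.*

*Proof* The number $\nu$ of FA steps in $(\sigma,\theta]$ is dominated by a geometric variable with parameter $c$. Trace a particle at time $n\in[\sigma,\theta]$ back to time $\sigma$. Its index is constant on at most $\nu+1$ stretches. By (4) and (5),

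$$|e_n^i-Z|\le r^*+KnZ+2(\nu+1)\max_{k\le n,\,j}\Big|\sum_{l\le k}G_l^j\Big|.$$

Let $\theta'\in[\sigma,\theta]$ be a stopping time with $\|\theta'\|_p\le CT_z$ for all $p$. Hölder's inequality and the Burkholder–Rosenthal inequality give

$$\Big\|\max_{n\le\theta',\,i}|e_n^i-Z|\Big\|_p\le C(\eta+\eta^2Z). \tag{12}$$

Here we used Lemma 4(a) for a near cycle, and $r^*\le b$ for a far one.

If $z=\delta$, repeated use of Lemma 3 gives $\|\theta\|_p\le CT_z$.

Suppose $z>\delta$, so that $Z\ge z$. Let $\theta'$ be the first $n\ge\sigma$ at which $n=\theta$ or $\min_ie_n^i<Z/2$. Lemma 3 gives $\|\theta'\|_p\le CT_z$. By (12) and $\eta^2\le\eta/z$,

$$\mathrm P(\theta'<\theta)\le C(\eta/z)^p\qquad\text{for every }p.$$

After $\theta'$, apply Lemma 3 with $\delta$ in place of $z$. By (8), $\|\theta-\theta'\|_p\le CT_\delta\eta/z\le CT_z$. So $\|\theta\|_p\le CT_z$ in this case too.

Now apply (12) with $\theta'=\theta$. In a near cycle, $\eta Z\le1$. In a far cycle, $\eta=Q^{7/15}\Lambda^{1/3}$ and $Z>Q^{-2/5}$, so $\eta+\eta^2Z=o(Q^{0.8}Z)$. □

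### 3.4 The gain over one cycle

**Lemma 6** *For every small enough $\varepsilon$ there is $c_\varepsilon>0$ such that, for all large enough $C_0$ and then all small enough $Q$,*

$$\mathrm Ed_\theta\le Z-c_\varepsilon\eta\qquad\text{whenever }C_0\delta\le Z\le Q^{-2/5}.$$

*Proof* Here $z=Z$ and $h/Z\le\eta/Z\le C_0^{-4/3}$. Let $\zeta$ be the first time at which $\max_i|e_n^i-Z|>Z/2$. By Lemma 1(a), $d_{n\wedge\zeta}$ is a supermartingale. Put

$$g=Z-\mathrm Ed_{\theta\wedge\zeta}\ge0 .$$

Optional stopping is justified because $r$ is integrable. Since $\zeta<\theta$ implies $r>Z/2$,

$$\mathrm Ed_\theta\le Z-g+2\mathrm E(r1_{r>Z/2})\le Z-g+4\mathrm Er^2/Z. \tag{13}$$

The last term is at most $C\eta C_0^{-4/3}$. So it suffices to bound $g/\eta$ below by a positive constant that does not depend on $C_0$.

Let $\Omega=\{\rho>t,\ r^*\le Z/2,\ D^*(1+Z)\le1\}$. On $\Omega$ we have $\zeta>t$. By Lemma 4,

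$$\mathrm P(\Omega^c)\le C\varepsilon^{3/2}+C(h/Z)^2+o(1), \tag{14}$$

which can be made arbitrarily small.

*Step 1: the cloud spreads.* Given $\mathcal F_{k-1}$ and $Y_k$, the mean of $s_k^2$ is at least

$$(1-K)^2s_{k-1}^2+K(1-1/N)-D_{k-1}^21_{\{k\text{ is an FA step}\}}.$$

Sum up to $n\wedge\rho$, where $t/2\le n\le t$, and use (10):

$$\mathrm Es_{n\wedge\rho}^2\ge\frac{Kt}4\mathrm P(\rho>t)-2Kt\,\mathrm E(D^*)^2-b^2-\mathrm E[(D^*)^21_{\rho\le t}]\ge\frac{h^2}8 .$$

The last inequality holds for small $\varepsilon$, by Lemma 4. Since $2s_{n\wedge\rho}\le D_{n\wedge\rho}$ and $\|D^*\|_4\le Ch$, the Paley–Zygmund inequality and (14) give

$$\mathrm P(\{D_n\ge h/2\}\cap\Omega)\ge c_1\qquad(t/2\le n\le t). \tag{15}$$

*Step 2: the threshold rule.* For $k<\rho$, (7) gives $\min_iw_k^i\ge c$. Apply Lemma 1(b) with $a=Z/2$. On the event in (15), the conditional expected decrease of $d$ at the next step is at least $cZh^2$. All other conditional expected decreases before $\zeta$ are nonnegative. Hence $g\ge ctZh^2\ge c\varepsilon^2\eta$, which proves the lemma for this rule.

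The remaining steps concern the greedy rule, for which $tZh\sim\varepsilon^{3/2}\Lambda\to\infty$.

*Step 3: spreading creates entropy.* Let $n_0=\lceil t/2\rceil$. On $\{D_{n_0}\ge h/2\}$, choose $i,j$, measurably with respect to $\mathcal F_{n_0}$, with $x_{n_0}^i-x_{n_0}^j\ge h/2$. With conditional probability at least $c$,

$$\max_{n_0<n\le t}\sqrt K\Big|\sum_{l=n_0+1}^n(\xi_l^i-\xi_l^j)\Big|\le h/16 .$$

By (14) and (15), these two events and $\Omega$ hold together with probability at least $c$.

On this intersection, induction shows that $\Delta_k=x_k^i-x_k^j\ge h/4$ for $n_0\le k\le t$, and that $(n_0,t]$ contains no FA step. Indeed, (5) gives the bound on $\Delta_k$ as long as only SIS steps occur, and by (10) an FA step before $\rho$ would require diameter at most $b<h/4$.

Between times $n_0$ and $t$, the ratio $\log(w^i/w^j)$ therefore increases by

$$\frac1S\sum_{k=n_0}^{t-1}\Delta_k\frac{e_k^i+e_k^j}2+\frac1S\sum_{k=n_0}^{t-1}1_{k<\rho}\Delta_k(U_{k+1}+V_{k+1}).$$

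The first term is at least $tZh/20$. The second is a martingale sum with $L^2$ norm at most $Ch\sqrt t$. This is $o(tZh)$, because $Z^2t\ge tZh\to\infty$.

So, with probability at least $c$, we have $\rho>t$ and the ratio changes by at least $tZh/40$. By (7), on that event $H(w_{n_0})+H(w_t)\ge ctZh$. Consequently

$$\mathrm E\bar H_{n_0\wedge\rho}+\mathrm E\bar H_{t\wedge\rho}\ge c_2\,tZh. \tag{16}$$

*Step 4: entropy cannot grow without a gain.* In (11), replace the factor $d_k$ multiplying $u_k-d_k$ by $Z$. Lemma 4(a) gives, for $n\le t$,

$$\mathrm E\bar H_{n\wedge\rho}\le\frac ZS\sum_{k<n}\mathrm E[(u_k-d_k)1_{k<\rho}]+Cth^2(1+Z^2). \tag{17}$$

Write $u_k-d_k=(Z-d_k)+(u_k-Z)$. Since $k\wedge\rho\le\theta$, the supermartingale property gives

$$\mathrm E[(Z-d_k)1_{k<\rho}]\le Z-\mathrm Ed_{k\wedge\rho\wedge\zeta}+2\mathrm E(r^*1_{\Omega^c})\le g+Ch\,\mathrm P(\Omega^c)^{1/2}.$$

The sum $\sum_{l\le k}\bar G_l$ is centered and has $L^2$ norm at most $Ch$. So Lemma 4(b) gives

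$$\mathrm E[(u_k-Z)1_{k<\rho}]\le Ch\,\mathrm P(\rho\le t)^{1/2}+o(h).$$

Insert these bounds in (17), and use (14), (16) and $hZ=o(1)$. We obtain

$$c_2h\le2g+Ch\big(\varepsilon^{3/4}+C_0^{-4/3}+o(1)\big).$$

For small $\varepsilon$, large $C_0$ and small $Q$, this gives $g\ge c_2h/4\ge c\sqrt\varepsilon\,\eta$. □

**Lemma 7** *For every small enough $\varepsilon$ there is $c'_\varepsilon>0$ such that, for small $Q$, every cycle satisfies*

$$\mathrm E\sum_{n<\theta}\min(d_n^2,\delta^2)\ge c'_\varepsilon\,\delta^2\,\mathrm E\theta .$$

*Proof* In a near cycle, consider the two independent events

$$\{\xi^*\le h\},\qquad \Big\{\sum_{k\le n}((1-K)U_k-KV_k)\ge12h\ \text{ for all }t/2\le n\le t\Big\}.$$

By Brownian scaling, their intersection has probability at least a constant that does not depend on $\varepsilon$. By Lemma 4, we may further require $\rho>t$ and $\max_n|q_n|\le h/2$, at the cost of halving that constant. Then $\theta>t$ and, for $t/2\le n\le t$,

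$$d_n\ge u_n-D^*\ge Z+h\ge\tfrac12\sqrt\varepsilon\,\delta .$$

For the last inequality, either $Z\ge\delta$ or $h\sim\sqrt\varepsilon\,\delta$. The claim follows because $\mathrm E\theta\le CT_z$.

In a far cycle, $d_n\ge\delta$ for all $n<\theta$ unless $r>Z/2$. By Lemma 5,

$$\mathrm E(\theta1_{r>Z/2})\le CT_zQ^{0.8}\le\tfrac12\le\tfrac12\mathrm E\theta .$$

The claim follows in this case too. □

### 3.5 Proof of Theorem 1

Fix $\varepsilon$ small enough for Lemmas 6 and 7, and for $\mathrm P(\rho\le t)\le\frac12$. Taylor's formula gives

$$|d_\theta|^3\le Z^3+3Z^2(d_\theta-Z)+3(Z+r)r^2. \tag{18}$$

Lemma 5 gives

$$\mathrm E\sum_{n<\theta}d_n^2\le\mathrm E[\theta(Z+r)^2]\le CT_z\max(Z,\delta)^2. \tag{19}$$

We claim that, for suitable constants $C_1,C_2$, every cycle satisfies

$$\mathrm E\sum_{n<\theta}d_n^2+C_1\frac\delta Q\big(\mathrm E|d_\theta|^3-Z^3\big)\le C_2\,\delta^2\,\mathrm E\theta. \tag{20}$$

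- **Case $C_0\delta\le Z\le Q^{-2/5}$.** By (18) and Lemmas 5 and 6, $\mathrm E|d_\theta|^3-Z^3\le-3c_\varepsilon Z^2\eta+CZ\eta^2$. Fix $C_0$ so large that this is at most $-c_\varepsilon Z^2\eta$. By (19), the first term in (20) is at most $C(\delta/Q)Z^2\eta$. The left side of (20) is thus nonpositive for large $C_1$.

- **Case $Z>Q^{-2/5}$.** Define $\zeta$ and $g$ as in Lemma 6, so that (13) still holds. Lemma 1(a), applied to the first step, gives $g\ge KZ$. By (13), (18) and Lemma 5,
$$\mathrm E|d_\theta|^3-Z^3\le-3KZ^3+CQ^{1.6}Z^3\le-QZ^3 .$$
Also $T_z=Q^{-1/15}\Lambda^{2/3}\le Q^{-3/20}\le\delta Z$. By (19), the left side of (20) is again nonpositive for large $C_1$.

- **Case $Z<C_0\delta$.** With $C_0$ and $C_1$ now fixed, both terms on the left of (20) are at most $C\delta^2T_\delta$. Since $\mathrm E\theta\ge t/2\ge cT_\delta$, (20) holds for large $C_2$.

Now concatenate cycles from time $0$, with endpoints $0=\theta_0<\theta_1<\cdots$. Let $M$ be the first index with $\theta_M\ge n$; it is a stopping index bounded by $n$. In every cycle $\sigma\le T_\delta$, so $\theta_M$ is no later than the first fresh time after $n+T_\delta$. Lemma 3 gives $\mathrm E\theta_M\le n+CT_\delta$.

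Sum (20) over the first $M$ cycles. The cubic terms telescope to a nonnegative quantity, because $d_0=0$. Therefore

$$n\mathcal E_n\le C\delta^2(n+T_\delta).$$

Summing Lemma 7 instead, and removing the terms with index in $[n,\theta_M)$, gives

$$n\mathcal E_n\ge c\delta^2n-C\delta^2T_\delta .$$

Since $\delta^2=\sqrt{Q\Lambda}$ and $T_\delta=\sqrt{\Lambda/Q}$, the theorem follows. □

## 4 Discussion

### 4.1 Hybrid vs. pure loops

We now compute the errors obtained when the same loop is used at every step.

**Proposition 1** *Consider model (1) with $N\ge2$ fixed.*

*(a) For SIS, $\lim_n\mathrm Ed_n^2=2R(R+Q)/(2R+Q)$.*

*(b) Let $N_*=N$ for FA and $N_*=N-1+1/N$ for SIR. For $Q/R$ small enough,*

$$\limsup_n|\mathrm Ed_n^2-R/N_*|\le C\sqrt{QR}.$$

*Proof* (a) In (9), the coefficient of each $(\xi_l^i)^2$ with $1\le l<n$ is at most $-K/2S$. Bessel's inequality gives $\|L_{ij}\|_2\to\infty$, and (6) gives $|L_{ij}|\to\infty$ in probability.

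Fix $k$, and let $I$ be the heaviest index at time $n-k$. Changes of the log-weight ratios over $k$ steps are tight, so $w_n^I\to1$ in probability. The $e_n^i$ are bounded in every $L^p$, hence $d_n-e_n^I\to0$ in $L^2$.

By (4), $e_n^I$ is the sum of $(1-K)^ke_{n-k}^I$ and an independent centered variable of variance $2K\sum_{l<k}(1-K)^{2l}$. Letting $n$ and then $k$ tend to infinity gives the limit $2/(2-K)$.

(b) Write $O(Q^\gamma)$ for a variable whose $L^p$ norms, for the finitely many $p$ needed, are at most $CQ^\gamma$ uniformly in $n$. We omit the index $n-1$.

At each step all ancestors coincide with conditional probability at least $N^{1-N}$. So

$$\|D_n\|_p\le(1-N^{1-N})^{1/p}\|D\|_p+C\sqrt Q,$$

and $D=O(\sqrt Q)$.

The increment $\Delta=d_n-d$ equals $-Kd+O(\sqrt Q)$. Moreover, $d\,\mathrm E(\Delta|\mathcal F)\le-Kd^2+D^2$. This follows from Lemma 1(a) and symmetry if $|d|\ge D$, and from $|\tilde m-m|\le D$ otherwise. Expanding $(d+\Delta)^{2p}$ and using Hölder's inequality, we find that $\mu_n=\mathrm Ed_n^{2p}$ satisfies

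$$\mu_n\le(1-pK)\mu_{n-1}+CQ\mu_{n-1}^{1-1/p}+CQ^p .$$

Hence $d=O(1)$.

The exponents $\beta_i$ in the proof of Lemma 1 are therefore $O(\sqrt Q)$. Taylor expansion along the weights proportional to $e^{\gamma\beta_i}$, $0\le\gamma\le1$, gives

$$\tilde m-m=s^2(Y_n-m)+O(Q^{3/2}),\qquad \tilde s_n^2=s^2+O(Q^{3/2}),\qquad \sum_i(\tilde w_n^i)^2=\frac1N+O(\sqrt Q).$$

By (2), the conditional variance of the estimator is $v=\alpha+s^2/N+O(Q^{3/2})$, with $\alpha=Q/N$ for FA and $\alpha=Q(2N-1)/N^2$ for SIR.

Given $\mathcal F$ and $Y_n$, each new particle has variance $K+(1-K)^2\tilde s_n^2$, and the mean of $s_n^2$ is this variance minus $v$. Up to $O(Q^{3/2})$, we get

$$\begin{aligned}\mathrm E(d_n^2-d^2|\mathcal F)&=-2(Q+s^2)d^2+Q+\alpha+s^2/N,\\ \mathrm E(s_n^2-s^2|\mathcal F)&=Q-\alpha-s^2/N,\\ \mathrm E(d_n^2s_n^2-d^2s^2|\mathcal F)&=d^2(Q-\alpha-s^2/N).\end{aligned}$$

Put $f_n=\mathrm E(d_n^2+s_n^2-2Nd_n^2s_n^2)$, so that $f_n=\mathrm Ed_n^2+O(Q)$. Since $N_*=1+N(1-\alpha/Q)$, the three identities combine into

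$$f_n=(1-2N_*Q)f_{n-1}+2Q+O(Q^{3/2}).$$

This proves (b). □

**Corollary 1** *In model (1), fix any $N'\ge2$. If $Q/R$ is small enough, the greedy hybrid algorithm with two particles has a smaller long-run time-averaged MSE than SIS, SIR or FA with $N'$ particles. The ratio of the errors tends to zero as $Q/R\to0$.*

*Proof* Compare Theorem 1 with Proposition 1. □

### 4.2 Greedy vs. threshold switching

*Remark 1* By Theorem 1, the greedy rule is worse than any fixed threshold in $(1,N)$ by a factor of order $\sqrt{\log(R/Q)}$, whatever the fixed $N\ge2$. In this regime, the fixed threshold used in [1] as a computational shortcut is better than the exact criterion it replaces. Its order cannot be improved, since no estimator beats the Kalman filter.

*Remark 2* The following heuristic explains the logarithm; it is not used in the proof. Take $R=1$. After $T$ steps of SIS, the particles are about $\sqrt{QT}$ apart and their log-weights differ by about $QT^2$. A fixed threshold resamples when this gap is of order one.

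Rule (3) instead waits until the weighted variance of the cloud is of order $Q$. For separated particles this requires a gap of order $\log(1/Q)$. During the extra wait, one particle carries almost all the weight and moves nearly independently of the signal. The error reaches $QT\asymp\sqrt{Q\log(1/Q)}$.

*Remark 3* We have $\mathrm E(X_n-\widehat\Theta_n)^2=\mathrm E(X_n-\Theta_n)^2+\mathrm E(\widehat\Theta_n-\Theta_n)^2$, and the first term is at most $\sqrt{QR}$. So the two-sided greedy rate also holds for the time average of $\mathrm E(\widehat\Theta_n-\Theta_n)^2$. This is the Monte Carlo criterion of [1], averaged over the data.

## 5 Conclusion

For a slowly varying scalar Gaussian random walk and any fixed $N\ge2$, choosing the locally better of the SIS and FA loops gives a long-run error of order $\sqrt{QR\log(R/Q)}$. This is better by an unbounded factor than either loop alone. It is also worse by an unbounded factor than a fixed threshold, which attains the Kalman order $\sqrt{QR}$.

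These results concern the posterior mean in model (1), whose autoregressive coefficient is $1$ rather than the $0.9$ of the example in [1]. The constants depend on $N$ and have not been optimized. We have not treated $N$ growing with $R/Q$, nor the midpoint approximation of [1] for $N\ge3$.
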